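# How Log-Barrier Frees the Learning Rate from the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-Barrier Stochastic Gradient Bandit (LB-SGB) was recently shown to need $\widetilde O(\epsilon^{-1})$ samples, under an unverified moment assumption and with a learning rate that shrinks with the number of arms $K$. Without the barrier, some shrinkage is unavoidable. We ask how large the learning rate $\alpha$ can be when the barrier is present. For every bandit with bounded rewards, distinct means and a positive best mean, we find the exact critical rate $\alpha_c$. With barrier weight $1/\eta$, the time-averaged expected error after $\widetilde O(\eta)$ steps is $(K-1+o(1))/\eta$ if $\alpha<\alpha_c$, and $\eta^{-\alpha_c/\alpha+o(1)}$ otherwise. The critical rate equals that of the worst two-armed subproblem, so it does not decay with $K$. Below it, LB-SGB needs $\widetilde O(\epsilon^{-1})$ samples with no assumption on its trajectory, and a vanishing barrier gives logarithmic regret. The proof rests on the fact that suboptimal arms evolve on different clocks, so they rarely gain probability at the same moment.

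## 1 Introduction

The Stochastic Gradient Bandit (SGB) algorithm is REINFORCE applied to a softmax policy on a multi-armed bandit. It is the basic model for studying policy gradient with sampled rewards. SGB converges almost surely for every constant learning rate [13], but its expected performance is fragile. Baudry et al. [3] showed that its regret can be polynomial unless the learning rate is $O(1/K)$, even when the gaps are large.

Cesani, Papini and Restelli [5] add the log-determinant of the Fisher information to the objective, which amounts to a log-barrier on the policy. In their experiments the resulting algorithm, LB-SGB, tolerates large learning rates and many arms much better than SGB. Their theory does not explain this. Its fast rate uses a learning rate of order $K^{-3/2}$ and assumes a bound on an inverse moment of the optimal arm's probability.

The barrier also raises a new issue. With a fixed barrier weight the algorithm keeps trying every arm, so it can lose a good policy after learning it. We study the balance between losing the policy and recovering it:

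*For which learning rates is the long-run error of LB-SGB just the bias of the barrier, and what is the error for the others?*

**Contributions.** We answer both parts.

- We give an explicit critical learning rate $\alpha_c$, which is a minimum over two-armed subproblems. For rewards in $[-1,1]$ and optimal gap $\Delta^*$, it is at least $\log(1+2\Delta^*)$ for every $K$.
- We determine the leading constant of the long-run error below $\alpha_c$, and its exact exponent above $\alpha_c$ (Theorem 6.1).
- We remove the moment assumption from the $\widetilde O(\epsilon^{-1})$ guarantee of [5]. This holds for a random iterate whenever $\alpha<\alpha_c$, and for the last iterate in a smaller range that is also free of $K$ (Theorem 6.2).
- With barrier weight of order $1/t$, we show that the regret is logarithmic below $\alpha_c$ and polynomial above it (Theorem 6.4).

Appendix A discusses earlier work, and Appendix B contains all proofs.

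## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$ and $z^\pm=\max\{\pm z,0\}$. The basis vectors are $e_a$ and the all-ones vector is $\mathbf 1$. Positive constants $c,C$ may change from line to line. They may depend on the instance, on $\alpha$ and on parameters fixed in a statement, but never on $\eta$ or on time. The same convention applies to $O(\cdot)$ and $\asymp$.

**$K$-armed bandit.** There are $K\ge2$ arms. Each pull of arm $a$ returns an independent copy of a reward $R_a\in[-R_{\max},R_{\max}]$ with mean $r(a)$. We denote the optimal arm by $*$ and set $\Delta_a=r(*)-r(a)$ and $\Delta^*=\min_{a\ne *}\Delta_a$. The following is assumed throughout.

**Assumption 2.1.** The means are pairwise distinct, and $r(*)>0$.

The first condition is the no-ties assumption of [5, 12]. The second then holds automatically for nonnegative rewards.

**The LB-SGB algorithm.** Let $\pi_t=\operatorname{softmax}(\theta_t)$, $\theta_0=0$ and $\lambda=1/\eta$. The algorithm performs stochastic gradient ascent on $\pi^\top r+\lambda\sum_a\log\pi(a)$. It draws $a_t\sim\pi_t$, observes a reward $R_t$, and sets

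$$
\theta_{t+1}=\theta_t+\alpha\xi_t+\alpha\lambda(\mathbf 1-K\pi_t),\qquad \xi_t=R_t\,(e_{a_t}-\pi_t). \tag{1}
$$

SGB is the case $\lambda=0$. We measure performance by

$$
\delta_t=r(*)-\pi_t^\top r,\qquad \bar\delta_T=\frac1T\sum_{t=T}^{2T-1}\mathbb E[\delta_t].
$$

Thus $\bar\delta_T$ is the expected error of a random iterate from the second half of a run of length $2T$.

## 3 Limitations of Existing Guarantees

**SGB.** If $\alpha>3\log 3/(K-1)$, there is an instance with $\Delta^*\ge1/2$ on which SGB has regret $\Omega(T^{2/3})$. This is [3, Theorem 3], as specialized in [11]. Lattimore [11] obtains regret $O(K\log K\log T/\alpha)$ by taking $\alpha$ of order $1/\log(TK)$. That choice depends on the horizon and gives a bound of order $\log^2T$.

**LB-SGB.** The fast guarantee of [5] is $\widetilde O(c^*/\epsilon)$, where

$$c^*=\sup_t\mathbb E[\pi_t(*)^{-2}].$$

The quantity $c^*$ depends on $\eta$, which must grow as $\epsilon\to0$. The bound therefore gives $\widetilde O(1/\epsilon)$ only if $c^*$ stays essentially bounded. Corollary 6.3 shows that this can fail even when the fast rate holds. Without the assumption, the guarantee of [5] is $O(\epsilon^{-5})$, with $\alpha=O(\epsilon^2)$.

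## 4 How a Learned Policy Collapses

This section defines the critical learning rate and describes the rare event that determines it.

**The critical learning rate.** Suppose the policy is concentrated on $*$. The logit of another arm $a$ then jumps by about $\alpha R_a$ at rate $\pi(a)$, and drifts down at speed about $\alpha r(*)\pi(a)$. Up to a change of clock, it is a compound Poisson process with drift. The same is true of the logit of $*$ when the policy is concentrated on $a$. The probability that these processes move against their mean is governed by their Cramér roots.

**Definition 4.1 (Critical Learning Rate).** For $a\neq *$, let

$$
\psi_a(s)=\mathbb E[e^{sR_a}]-1-s\,r(*),\qquad \chi_a(s)=\mathbb E[e^{-sR_*}]-1+s\,r(a).
$$

Let $u_a=\sup\{s\ge0:\psi_a(s)\le0\}$ and $v_a=\sup\{s\ge0:\chi_a(s)\le0\}$, which may be infinite. Define

$$
\alpha_c=\min_{a\ne *}\frac{u_a+v_a}{2},\qquad \alpha_0=\min_{a\ne *}\min\{u_a,v_a\}.
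$$

Both functions are convex and vanish at $0$ with slope $-\Delta_a$. Hence $\psi_a<0$ on $(0,u_a)$ and $\psi_a>0$ on $(u_a,\infty)$, and likewise for $\chi_a$ and $v_a$.

**Proposition 4.2.** For every $K$, we have $\alpha_c\ge\alpha_0\ge R_{\max}^{-1}\log(1+2\Delta^*/R_{\max})$.

For Bernoulli arms, $\alpha_c$ depends only on the ratio of the two best means. If the second is half of the first, then $\alpha_c\approx1.425$, however many arms there are.

**Coordinates.** The update (1) preserves $\sum_a\theta(a)=0$. We use the shifted logits

$$
x=\theta+\frac LK\mathbf 1,\qquad L=\log\eta,\qquad\text{so that}\quad \sum_a x_a=L .
$$

A *leader* is an arm with the largest logit. We also use three functions of the state:

- $\rho=1-\max_a\pi(a)$ is the probability of not playing the leader.
- $d(x)=\sum_{a\ne *}|x_a|$ measures the distance to $Le_*$, where each suboptimal arm has probability about $1/\eta$.
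- $\ell(x)$ is the difference between the two largest logits if $*$ is not a leader, and $0$ otherwise.

**Lemma 4.3.** If $\sum_a x_a=L$, then for every arm $a$,

$$
\pi(a)\le e^{x_a}(\rho+\lambda),\qquad 1-\pi(*)\le K\rho\,e^{\ell(x)},\qquad 1-\pi(*)\le K\lambda\,e^{2d(x)} .
$$

**Collapse through one arm.** Starting from $Le_*$, arm $a$ can climb by $L/2$, which lowers $*$ by the same amount. Then $*$ can fall by another $L/2$. The two halves cost $\eta^{-u_a/(2\alpha)}$ and $\eta^{-v_a/(2\alpha)}$ in probability, and recovery takes about $\eta$ steps.

**Lemma 4.4 (Collapse).** Suppose $\alpha_c<\infty$, and fix $\gamma>\alpha_c/\alpha$ and $C_0>0$. Let $\eta$ be large enough. Start (1) from a state with $d(x)\le C_0$, and use any sequence of barrier weights in $[0,1/\eta]$. With probability at least $\eta^{-\gamma}$, at least $\lfloor\eta/L^5\rfloor$ of the next $\lfloor\eta\rfloor$ policies satisfy $\pi(*)\le L^5/\eta$.

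**Collapse through several arms.** The main difficulty is to rule out cheaper routes. The following heuristic shows what is at stake.

If $n$ similar arms climb together, each needs to gain only $h=L/(n+1)$ to meet $*$. Afterwards $*$ needs to fall by only $h$, since the arms that fall with it also raise the new leader. Adding the Cramér costs gives the exponent $(nu+v)/((n+1)\alpha)$. When $u<v$, as in the Bernoulli example, this improves with $n$.

However, an arm at height $h$ moves $e^h$ times faster than an arm at height $0$. The climbs must therefore coincide within a fraction $e^{-h}$ of their duration, which costs a further factor $e^{-(n-1)h}$. The corrected exponent is

$$
1-\frac{2-(nu+v)/\alpha}{n+1}.
$$

Whenever this is below $1$, the value at $n=1$ is at least as small. The next section turns this heuristic into a proof.

## 5 A Lyapunov Function for LB-SGB

**An idealized arm.** Fix $a\ne *$ and let $\beta=\alpha r(*)>0$. Let $X_a(\tau)$ start at $0$, follow $\dot X=-\beta e^{X}$, and jump at rate $e^X$ by independent copies of $\alpha R_a$. This process models a suboptimal logit while $*$ leads.

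**Lemma 5.1 (Fixed-Time Moments).** Let $0<p<1+u_a/\alpha$ and $m_p(\tau)=\mathbb E[e^{pX_a(\tau)}]$. Then $m_p(\tau)\asymp(1+\tau)^{-p}$. Moreover, $m_p$ is $C^2$, $|m_p^{(k)}(\tau)|\le C(1+\tau)^{-p-k}$ for $k=1,2$, and

$$
(1+\beta\tau)\,m_p'(\tau)=\mathbb E\big[e^{p\alpha R_a}m_p(\tau e^{\alpha R_a})\big]-(1+\beta p)\,m_p(\tau). \tag{2}
$$

The range of $p$ exceeds the Cramér exponent $u_a/\alpha$ by one. This extra unit is the cost of being high at a prescribed time.

For a leader $j$, a set $S\not\ni j$ and a function $G$ on $\mathbb R^S$, define

$$
\mathcal A_jG(x)=\sum_{a\in S}e^{x_a}\Big(\mathbb E[G(x+\alpha R_ae_a)]-G(x)-\alpha r(j)\,\partial_aG(x)\Big).
$$

**Lemma 5.2 (Cost of Synchronization).** Let $S\subseteq[K]\setminus\{*\}$. For $a\in S$ let $0<p_a<1+u_a/\alpha$, and suppose that $q=\sum_{a\in S}p_a-1>0$. There is a positive $C^2$ function $G$ on $\mathbb R^S$ with $G(0)=1$ and

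$$
\mathcal A_*G\le0,\qquad G(x+z\mathbf 1)=e^{qz}G(x),\qquad \|\nabla G\|+\|\nabla^2G\|\le CG .
$$

**The drift inequality.** Gluing these functions to linear potentials gives a single inequality for the actual algorithm, valid at every state.

**Lemma 5.3 (Drift).** Let $0<\gamma<\min\{\alpha_c/\alpha,\ 1+\alpha_0/\alpha\}$. There are a constant $\zeta\in(0,1]$ and a function $V:\mathbb R^K\to(0,\infty)$ with $\log V$ Lipschitz, both independent of $\eta$, such that

$$
V(x)\ge c\,e^{\gamma\ell(x)+\zeta d(x)} . \tag{3}
$$

For all large $\eta$ and all $x$ with $\sum_ax_a=L$, the state $x'$ after one step of (1) satisfies

$$
\mathbb E[V(x')]\le\big(1-c(\rho+\lambda)\big)V(x)+C\lambda . \tag{4}
$$

If $\gamma<\alpha_0/\alpha$, then $V$ can be chosen so that also $V(x)\ge c\,e^{\gamma d(x)}$.

## 6 Convergence of LB-SGB

In this section the instance and the learning rate $\alpha>0$ are fixed.

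### 6.1 Constant Barrier

**Theorem 6.1 (Long-Run Error).** As $\eta\to\infty$, uniformly over $T\ge\eta\log^2\eta$,

$$
\bar\delta_T=\begin{cases}\dfrac{K-1+o(1)}{\eta}&\text{if }\alpha<\alpha_c,\\[2ex] \eta^{-\alpha_c/\alpha+o(1)}&\text{if }\alpha\ge\alpha_c.\end{cases}
$$

The exact maximizer of the regularized objective has $\pi(a)\sim1/(\eta\Delta_a)$ for $a\ne *$, so its error is also $(K-1+o(1))/\eta$. Below $\alpha_c$, sampling noise therefore costs nothing to first order. For small $\epsilon$, the choice $\eta=K/\epsilon$ gives $\bar\delta_T\le\epsilon$ with $T=\lceil(K/\epsilon)\log^2(K/\epsilon)\rceil$. Above $\alpha_c$, rare collapses dominate the error, and $\epsilon^{-\alpha/\alpha_c-o(1)}$ samples suffice.

**Theorem 6.2 (Last Iterate).** For all large $\eta$ and all $t\ge C\eta\log\eta$:

1. For every $\alpha$ and $z\ge1$, we have $\mathbb P(\delta_t>z/\eta)\le Cz^{-c}$.
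2. If $\alpha<\alpha_0/2$, then $\mathbb E[\delta_t]\le C/\eta$.

Part 2 gives last-iterate sample complexity $O(\epsilon^{-1}\log\epsilon^{-1})$. For rewards in $[-1,1]$, it covers every $\alpha<\frac12\log(1+2\Delta^*)$.

**Corollary 6.3 (Growth of $c^*$).** If $\alpha_c<\infty$, then $c^*\ge\eta^{2-\alpha_c/\alpha-o(1)}$.

For $\alpha_c/2<\alpha<\alpha_c$, the quantity $c^*$ thus grows polynomially in $\eta$, while the fast rate of Theorem 6.1 still holds.

### 6.2 Vanishing Barrier

**Theorem 6.4 (Regret).** There is $\mu_0\ge1$, depending on the instance and on $\alpha$, with the following property. Fix $\mu\ge\mu_0$ and run (1) with $\lambda_t=\mu/(t+1)$. If $\alpha<\alpha_c$, then

$$
\sum_{t<T}\mathbb E[\delta_t]=(K-1)\Big(\mu+\frac1{K\alpha}\Big)\log T+O(1).
$$

If $\alpha>\alpha_c$, then $\sum_{t<T}\mathbb E[\delta_t]\ge T^{1-\alpha_c/\alpha-o(1)}$.

### 6.3 Discussion

The table compares the guarantees, omitting the dependence on the gaps and the reward range.

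| Reference | Method | Learning rate | Guarantee | Assumes bounded $c^*$ |
|---|---|---|---|---|
| [12], as corrected in [3] | SGB | $O(K^{-3/2})$ | $O(\epsilon^{-1})$ samples | yes |
| [11] | SGB | $\asymp1/\log(TK)$ | $O(\log^2T)$ regret | no |
| [5] | LB-SGB | $O(K^{-3/2})$ | $\widetilde O(\epsilon^{-1})$ samples | yes |
| [5] | LB-SGB | $O(K^{-7/2}\epsilon^2)$ | $O(\epsilon^{-5})$ samples | no |
| **Theorem 6.1** | LB-SGB | any $\alpha<\alpha_c$ | $\widetilde O(\epsilon^{-1})$ samples | no |
| **Theorem 6.4** | LB-SGB, $\lambda_t\asymp 1/t$ | any $\alpha<\alpha_c$ | $\Theta(\log T)$ regret | no |

Section 4 suggests why $K$ matters without the barrier. At initialization all arms are level, so they can fall together and lift a wrong leader without first paying to climb. The expected error of SGB keeps a trace of this initial risk. The barrier erases it within $O(\eta\log\eta)$ steps, after which every collapse must start from a learned policy.

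## 7 Conclusion

With a log-barrier, a $K$-armed bandit has the same critical learning rate and long-run error exponent as its worst two-armed subproblem. This gives a theoretical counterpart to the robustness observed in [5].

The results have four limitations:

- The threshold and the exponents are free of $K$, but the constants, $\mu_0$ and the required size of $\eta$ are not.
- The sharp threshold concerns time averages. For the expected error of the last iterate, we prove the fast rate only for $\alpha<\alpha_0/2$.
- Theorem 6.1 does not cover runs shorter than $\eta\log^2\eta$.
- The proofs use both parts of Assumption 2.1. Since (1) is not invariant under shifts of the reward, $r(*)>0$ is a real restriction.

## Appendix A: Detailed Related Works

**Learning rates of SGB.** The closest earlier work is [3], which found that the regret of SGB changes regime with the learning rate. It locates the change near the gap for two arms and shows that $\alpha=O(1/K)$ is needed in general. We borrow its decomposition $\delta=\pi(*)\delta+(1-\pi(*))\delta$. Conservation of the logit sum and exponential potentials also appear in [10, 11]. Diffusion versions of SGB are analyzed in [8, 10]. All of these concern the unregularized algorithm.

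**Log-barrier policy gradient.** The barrier is analyzed with exact gradients in [1]. With sampled gradients, [14, 15] obtain $\widetilde O(\epsilon^{-6})$, and [6] obtains $\widetilde O(\epsilon^{-4.5})$ using momentum. These results cover Markov decision processes, which we do not.

**Tools.** The roots $u_a,v_a$ and the martingale in Lemma 4.4 come from ruin theory [2]. The process $e^{-X_a}$ is a Lamperti transform [9], and relations between consecutive moments of such processes appear in [4]. Smoothing piecewise linear potentials is standard in rare-event analysis [7]. We do it by a version of the logarithmic cutoff from analysis.

## Appendix B: Proofs

### B.1 Proofs for Section 4

**Proof of Proposition 4.2.** If $|z|\le\sigma$, then $e^z-1-z\le e^\sigma-1-\sigma\le\sigma(e^\sigma-1)/2$. Taking $\sigma=sR_{\max}$ gives

$$
\max\{\psi_a(s),\chi_a(s)\}\le\tfrac12 sR_{\max}(e^{sR_{\max}}-1)-s\Delta_a .
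$$

The right side is nonpositive when $e^{sR_{\max}}\le1+2\Delta_a/R_{\max}$. ∎

**Proof of Lemma 4.3.** Let $Z=\sum_ae^{x_a}$. Then $\eta/Z^K=\prod_a\pi(a)\le\rho^{K-1}$. Hence $1/Z\le\lambda^{1/K}\rho^{1-1/K}\le\rho+\lambda$, which is the first claim.

If $*$ leads, then $1-\pi(*)=\rho$. Otherwise the second largest probability is at least $e^{-\ell}/K$, so $K\rho e^\ell\ge1$. This gives the second claim.

The third follows from $1-\pi(*)\le\sum_{a\ne *}e^{x_a-x_*}$, with $x_a\le d(x)$ and $x_*\ge L-d(x)$. ∎

**Proof of Lemma 4.4.** Let $a$ attain the minimum in the definition of $\alpha_c$. Choose $k>u_a/\alpha$ and $k'>v_a/\alpha$ with $(k+k')/2<\gamma$. Since $u_a<\infty$ and $r(*)>0$, there is $r_0>0$ with $\mathbb P(R_a\ge r_0)>0$.

Call the arms other than $a$ and $*$ *bystanders*, and set

$$
y=\frac{x_a-x_*}{2},\qquad m=\min\{\pi(a),\pi(*)\},\qquad q=\lambda+\sum_{i\notin\{a,*\}}\pi(i),
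$$

$$
\bar y=\frac L2-2\log L,\qquad n=\Big\lfloor\frac{\eta}{L^5}\Big\rfloor .
$$

Call a state *regular* if $|x_i|\le C_0+1$ for all bystanders. In a regular state $x_a+x_*=L+O(1)$. Hence $m\asymp e^{-2|y|}$, and each bystander has probability $O(e^{-L/2-|y|})$. It follows that

$$
\begin{aligned}
|y|\le\bar y+1&\ \Longrightarrow\ q\le Cm/L^2\ \text{ and }\ m\ge c\lambda L^4,\\
|y|\ge\bar y-1&\ \Longrightarrow\ \rho+\lambda\le C\lambda L^4 .
\end{aligned}\tag{5}
$$

We construct, in five stages, an event on which no bystander is played. On this event each bystander logit moves by $O(q)$ per step. In every stage, up to its stopping time, the values of $q$ will sum to $o(1)$. By induction on time, all the states considered are therefore regular.

*Stage 1: leaving equilibrium.* Initially $y=-L/2+O(1)$. While $-L/2-O(1)\le y\le-\bar y+1$, we have $\pi(a)\ge c\lambda$. A pull of the leader moves the logits by $O(\rho+\lambda)$. By (5), up to $n$ consecutive pulls of $*$ move them by $O(1/L)$ in total.

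So, with probability at least $cn\lambda\ge cL^{-5}$, the first pull of an arm other than $*$ occurs within $n$ steps, is a pull of $a$, and pays at least $r_0$. Such a round raises $y$ by at least $\alpha r_0/2$. After $O(\log L)$ rounds we have $y\in[-\bar y,-\bar y+O(1)]$.

This stage has probability at least $e^{-O(\log^2L)}=\eta^{-o(1)}$. It takes $O(n\log L)$ steps, and $\sum q=O(\log L/L)$.

*Stage 2: arm $a$ climbs.* Let $M_0$ be a large constant and suppose $-\bar y-1\le y\le-M_0$. If $a$ is played with reward $R$, then $y'-y=\alpha R+O(m+q)$. If $*$ is played, then $y'-y=-\alpha Rm+O(q)$. Therefore

$$
\mathbb E\big[e^{k(y'-y)}\,\mathbb I\{a\text{ or }*\text{ is played}\}\big]=1+m\,\psi_a(\alpha k)+O(m^2+q)\ge e^{c'm}
$$

for some $c'>0$, once $M_0$ and $\eta$ are large. Here we used $\psi_a(\alpha k)>0$ and (5).

Count time from the start of the stage, and let

$$
N_t=\exp\Big(k(y_t-y_0)-c'\sum_{s<t}m_s\Big)\,\mathbb I\{\text{no bystander is played before }t\}.
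$$

Stop as soon as a bystander has been played, $y_t<y_0-1$, $c'\sum_{s<t}m_s\ge kL$, or $y_t\ge-M_0$. Call it a success if only the last condition holds. By (5), the stopping time is $O(\eta/L^3)$, and $\sum q=O(1/L)$ up to that time.

The stopped process is a submartingale, and $y_t-y_0\le L/2$. Hence

$$
1\le\mathbb P(\text{success})\,e^{kL/2}+e^{-k}+e^{-kL/2}.
$$

Success therefore has probability at least $c\eta^{-k/2}$.

*Stage 3: the lead changes.* While $-M_0\le y\le M_0+1$, both $\pi(a)$ and $\pi(*)$ are at least a constant. A pull of $a$ paying at least $r_0$ raises $y$ by at least $\alpha r_0\pi(*)-O(\lambda)\ge c$. A bounded number of such pulls gives $y\ge M_0+1$, with probability at least a constant. In this stage $\sum q=O(L^{-2})$.

*Stage 4: arm $*$ falls.* For $M_0\le y\le\bar y$, a pull of $*$ gives $y'-y=-\alpha R+O(m+q)$. A pull of $a$ gives $y'-y=\alpha Rm+O(q)$. The expansion of Stage 2 thus holds with $k'$ and $\chi_a(\alpha k')>0$. The same stopping argument shows that $y$ reaches $\bar y$ within $O(\eta/L^3)$ steps with probability at least $c\eta^{-k'/2}$.

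*Stage 5: the collapse lasts.* By (5), with probability $1-O(1/L)$ the next $n$ pulls are all of $a$. They move the logits by $O(1/L)$, so $\pi(*)\le C\lambda L^4\le L^5/\eta$ throughout.

The five stages take $o(\eta)$ steps. They all succeed with probability at least $\eta^{-(k+k')/2-o(1)}\ge\eta^{-\gamma}$. ∎

### B.2 Proofs for Section 5

**Proof of Lemma 5.1.** Let $\Lambda_s$ be the compound Poisson process with rate one, jumps $\alpha R_a$ and drift $-\beta$. Then $\mathbb E[e^{k\Lambda_s}]=e^{s\psi_a(\alpha k)}$, and $\Lambda_s\to-\infty$ almost surely. The process $X=X_a$ is obtained from $\Lambda$ by the time change $d\tau=e^{-\Lambda_s}ds$, so it is defined for all $\tau$. Started from $x$, it has the law of $x+X(\tau e^x)$.

*An integral equation.* Before the first jump, $e^{-X(\tau)}=1+\beta\tau$. The probability of no jump by time $\tau$ is $(1+\beta\tau)^{-1/\beta}$. Let $\tilde m(z)=\mathbb E[e^{p\alpha R_a}m_p(ze^{\alpha R_a})]$. Conditioning on the time $\sigma$ of the first jump gives

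$$
m_p(\tau)=(1+\beta\tau)^{-p-1/\beta}+\int_0^\tau(1+\beta\sigma)^{-p-1-1/\beta}\,\tilde m\Big(\frac{\tau-\sigma}{1+\beta\sigma}\Big)\,d\sigma .
$$

Substitute $z=(\tau-\sigma)/(1+\beta\sigma)$, so that $(1+\beta z)(1+\beta\sigma)=1+\beta\tau$. We obtain

$$
(1+\beta\tau)^{p+1/\beta}m_p(\tau)=1+\int_0^\tau(1+\beta z)^{p+1/\beta-1}\,\tilde m(z)\,dz, \tag{6}
$$

as an identity in $[0,\infty]$. In particular, the left side is nondecreasing. Thus $m_p(\tau)\le Cm_p(\tau')$ for $\tau'\in[\tau,2\tau+1]$, and

$$
(1+\tau)\,m_p(\tau)\le C\int_\tau^\infty m_p . \tag{7}
$$

*Upper bound.* First let $1<p<1+u_a/\alpha$. The time change gives

$$
\int_0^\infty m_p=\int_0^\infty\mathbb E[e^{(p-1)\Lambda_s}]\,ds=\frac1{|\psi_a(\alpha(p-1))|}<\infty .
$$

So $m_p$ is finite everywhere by (7). The Markov property, scaling and Jensen's inequality give

$$
\int_\tau^\infty m_p=m_{p-1}(\tau)\int_0^\infty m_p\le C\,m_p(\tau)^{1-1/p}.
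$$

Together with (7), this yields $m_p(\tau)\le C(1+\tau)^{-p}$. Jensen's inequality extends the bound to $p\le1$.

*Lower bound.* The process $Y=e^{-X}$ grows at speed $\beta$. It jumps at rate $1/Y$, by at most $e^{\alpha R_{\max}}Y$. The compensation formula gives $\mathbb E[Y(\tau)]\le1+C\tau$. By Jensen's inequality, $m_p(\tau)\ge(1+C\tau)^{-p}$.

*Derivatives.* Since $\tilde m$ is bounded, (6) shows that $m_p$ is continuous. Then $\tilde m$ is continuous, so $m_p$ is $C^1$ and satisfies (2). Rewards are bounded and $\beta>0$, so (2) gives $|m_p'|\le C(1+\tau)^{-p-1}$. The same bound follows for $\tilde m'$. Differentiating (2) gives the bound on $m_p''$. ∎

**Proof of Lemma 5.2.** Let $f_a(\tau,z)=e^{p_az}m_{p_a}(\tau e^z)$, where $m_{p_a}$ is the moment function of arm $a$. By Lemma 5.1,

$$
f_a\asymp(e^{-z}+\tau)^{-p_a},\qquad |\partial_zf_a|+|\partial_z^2f_a|\le Cf_a .
$$

Equation (2) becomes

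$$
\partial_\tau f_a=e^z\Big(\mathbb E[f_a(\tau,z+\alpha R_a)]-f_a-\beta\,\partial_zf_a\Big).
$$

Define $G(x)=\int_0^\infty\prod_{a\in S}f_a(\tau,x_a)\,d\tau$. The integral converges because $\sum_ap_a>1$. The bounds above justify differentiating under the integral and give $\|\nabla G\|+\|\nabla^2G\|\le CG$. Rescaling $\tau$ gives $G(x+z\mathbf 1)=e^{qz}G(x)$. Finally,

$$
\mathcal A_*G(x)=\int_0^\infty\partial_\tau\prod_{a\in S}f_a(\tau,x_a)\,d\tau=-\prod_{a\in S}e^{p_ax_a}<0 .
$$

Dividing by $G(0)$ completes the proof. ∎

**Proof of Lemma 5.3.** We assume $\eta\ge K$, so that one step moves each logit by at most $D=\alpha(R_{\max}+1)$. We repeatedly use

$$
\sum_a\xi_a=0,\qquad \mathbb E|\xi_a|\le2R_{\max}\pi(a),\qquad \mathbb E\|\xi\|_1\le4R_{\max}\rho .
$$

*Step 1: a piecewise linear potential.* Fix $\Gamma>\gamma$ that still satisfies the hypothesis of the lemma. Since $2\alpha\Gamma<u_a+v_a$, we can choose for each $a\ne *$ a number $b_a$ with

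$$
0<b_a<2\Gamma,\qquad \alpha b_a<v_a,\qquad \alpha(2\Gamma-b_a)<u_a . \tag{8}
$$

If $\gamma<\alpha_0/\alpha$, we take $\Gamma<\alpha_0/\alpha$ and all $b_a=\Gamma$.

Let $b(S)=\min_{a\in S}b_a$ for nonempty $S$, and let $b(\emptyset)=\Gamma$. For $U\subseteq[K]$, define

$$
w(U)=\Gamma|U|-\mathbb I\{*\in U\}\,b(U\setminus\{*\}).
$$

Then $0\le w\le\Gamma K$, $w(\{*\})=0$, and $w(\{j\})=\Gamma$ for $j\ne *$.

Sort the coordinates as $x_{(1)}\ge\dots\ge x_{(K)}$, and let $W$ be the Lovász extension of $w$:

$$
W(x)=\sum_{k<K}w(\text{top }k\text{ arms})\,(x_{(k)}-x_{(k+1)})+w([K])\,x_{(K)} .
$$

This function is Lipschitz, and $W(Le_*)=0$. With $s(x)=\sum_ax_a^-$, we have

$$
W\ge\Gamma\ell-\Gamma Ks. \tag{9}
$$

If all $b_a=\Gamma$, then $W=\Gamma\sum_{a\ne *}x_a\ge\Gamma d-\Gamma Ks$.

*Step 2: local potentials.* Let $\sigma=(S_1,\dots,S_n)$ be an ordered partition of the arms. Put $U_i=S_1\cup\dots\cup S_i$ and $U_0=\emptyset$. Define $h^\sigma$ as the sum over $i$ of the terms

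$$
\frac{w(U_i)-w(U_{i-1})}{|S_i|}\sum_{a\in S_i}x_a ,
$$

with one exception. If $S_1=\{j\}$ is a singleton, the term for $i=2$ is replaced by

$$
w(\{j\})\sum_{a\in S_2}x_a+\log G_\sigma(x_{S_2}),
$$

where $G_\sigma$ is chosen as follows.

- If $*\notin U_2$, then $G_\sigma=1$.
- If $*\in S_2$, then $G_\sigma=e^{-bx_*}$ with $b=b(U_2\setminus\{*\})$. Since $\alpha b\le\alpha b_j<v_j$, we have $\mathcal A_jG_\sigma=e^{x_*}G_\sigma\,\chi_j(\alpha b)\le0$.
- If $j=*$, let $a_0$ minimize $b_a$ over $S_2$. Take $G_\sigma$ from Lemma 5.2, with $p_{a_0}=1+2\Gamma-b_{a_0}$ and $p_a=\Gamma$ for the other arms of $S_2$. These exponents are allowed by (8) and $\Gamma<1+\alpha_0/\alpha$. They give $q=w(U_2)>0$.

In all three cases $\mathcal A_jG_\sigma\le0$ and $\|\nabla G_\sigma\|+\|\nabla^2G_\sigma\|\le CG_\sigma$. Each $h^\sigma$ is Lipschitz. It equals $W$ at every vector that is constant on each block and decreasing from block to block.

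For $B\ge1$, let $\sigma_B(x)$ be the partition obtained by sorting $x$ and cutting wherever consecutive coordinates differ by more than $B$. Replacing each coordinate by its block mean moves it by at most $KB$. Hence

$$
|h^{\sigma_B(x)}(x)-W(x)|\le CB . \tag{10}
$$

We claim that if $\sigma=\sigma_B(x)$ and $B\ge M\ge1$, then

$$
\mathbb E\big[\exp\big(h^\sigma(x+\alpha\xi)-h^\sigma(x)\big)\big]\le1+Ce^{-M}\rho , \tag{11}
$$

with $C$ independent of $B$ and $M$.

Let $I=S_1$ if $|S_1|\ge2$, and $I=U_2$ otherwise. The set $I$ contains the two highest arms, so $\pi(a)\le e^{-M}\rho$ for $a\notin I$. Since $\sum_a\xi_a=0$, we may subtract $(w(S_1)/|S_1|)\sum_ax_a$ from $h^\sigma$ without changing its increment.

What remains is a linear function of the coordinates outside $I$, plus $\log G_\sigma$ if $S_1$ is a singleton. The increment of the linear part is bounded and has mean absolute value $O(e^{-M}\rho)$. It therefore contributes $O(e^{-M}\rho)$ to the left side of (11). This proves the claim when $|S_1|\ge2$.

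Now let $S_1=\{j\}$, so that $\rho\le Ke^{-M}$. Consider a pull with reward $R$.

- A pull of $j$ changes $x_{S_2}$ by $-\alpha R\,\pi_{S_2}$.
- A pull of $a\in S_2$ changes it by $\alpha Re_a+O(\rho)$.
- Any other pull changes it by $O(\rho)$.

The last two cases have total probability $\rho$. Taylor's theorem gives

$$
\mathbb E[G_\sigma(x+\alpha\xi)]=G_\sigma(x)+\frac{\mathcal A_jG_\sigma(x)}{\sum_ae^{x_a}}+O(\rho^2)\,G_\sigma(x)\le(1+Ce^{-M}\rho)\,G_\sigma(x).
$$

This proves (11).

*Step 3: gluing.* For $M>\max\{2D,e\}$, define

$$
H(x)=\int h^{\sigma_B(x)}(x)\,\omega(dB),\qquad \omega(dB)=\frac{\mathbb I\{M\le B\le M^2\}}{B\log M}\,dB .
$$

Here $\omega$ is a probability measure. By (10), $|H-W|\le CM^2$.

Suppose $\|x'-x\|_\infty=z\le D$. Each gap between consecutive sorted coordinates changes by at most $2z$, and no arm can cross a gap larger than $M$. So $\sigma_B(x')=\sigma_B(x)$ unless $B$ is within $2z$ of one of the $K-1$ gaps of $x$.

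The exceptional values of $B$ have Lebesgue measure at most $4Kz$. For them, (10) and the Lipschitz bounds give $|h^{\sigma_B(x')}(x')-h^{\sigma_B(x)}(x')|\le CB$. The factor $B$ cancels against the density of $\omega$, so

$$
\Big|H(x')-H(x)-\int\big(h^{\sigma_B(x)}(x')-h^{\sigma_B(x)}(x)\big)\,\omega(dB)\Big|\le\frac{C\,\|x'-x\|_\infty}{\log M}, \tag{12}
$$

with $C$ independent of $M$. In particular, $H$ is Lipschitz.

*Step 4: the function $V$.* Let $F(x)=\kappa\sum_a\Delta_ax_a$ with $\kappa=1/(2\alpha R_{\max}^2)$. The variable $\sum_a\Delta_a\xi_a$ has mean $-\operatorname{Var}_\pi(r)$, second moment at most $R_{\max}^2\operatorname{Var}_\pi(r)$, and absolute value at most $2R_{\max}^2$. Since there are no ties, $\operatorname{Var}_\pi(r)\ge c\rho$. Using $e^z\le1+z+z^2$ on $[-1,1]$, we obtain

$$
\mathbb E[e^{F(\alpha\xi)}]\le1-c_0\rho \tag{13}
$$

for some $c_0>0$. Define

$$
\log V=(1-\varepsilon)H+\varepsilon F+QP,\qquad P(x)=\sum_a(-M-x_a)^+ .
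$$

We choose $\varepsilon$ small, then $Q$ large, then $M$ large, and finally $\eta$ large.

Require $(1-\varepsilon)\Gamma\ge\gamma$ and $Q\ge\Gamma K+2\kappa R_{\max}+1$. We have $P\ge s-KM$ and

$$
F\ge\kappa\Delta^*\sum_{a\ne *}x_a^+-2\kappa R_{\max}s .
$$

With (9), these give (3) for $\zeta=\min\{1,\varepsilon\kappa\Delta^*\}$. When all $b_a=\Gamma$, they also give $V\ge ce^{\gamma d}$.

*Step 5: the barrier increment.* Adding $\alpha\lambda(\mathbf 1-K\pi)$ to the argument changes any function $(1-\varepsilon)h^\sigma+\varepsilon F$ by at most $C_1\lambda$, where $C_1$ is independent of $\varepsilon$, $Q$ and $M$.

We can do better if the leader is $j\ne *$ and $\rho\le\rho_0$, for a small constant $\rho_0<e^{-M^2}/K$. The leader is then ahead by more than $M^2$, so $S_1=\{j\}$ for all $B\le M^2$. Each corresponding $h^\sigma$ is linear. Its $j$-th coefficient is $\Gamma$, and its coefficients sum to $w([K])=\Gamma K-\min_ab_a$. The change is therefore

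$$
\alpha\lambda\big(-\min_ab_a+O(\rho+\varepsilon)\big)\le-c_1\lambda,\qquad c_1=\tfrac12\alpha\min_ab_a ,
$$

for small $\varepsilon$ and $\rho_0$.

Next consider $P$. Only arms with $x_a<D-M$ can contribute to its increment. For such an arm and large $M$, Lemma 4.3 gives

$$
\pi(a)\le e^{D-M}(\rho+\lambda)\le\frac1{2K}.
$$

The barrier thus raises $x_a$ by at least $\alpha\lambda/2$. The arm's contribution to the increment of $P$ is at most $\alpha|\xi_a|$. If $x_a\le-M-D$, it is at most $\alpha|\xi_a|-\alpha\lambda/2$. We require $Q\alpha/2\ge C_1+c_1$.

Call $x$ *repelled* if $\min_ax_a\le-M-D$, or if the leader is suboptimal and $\rho\le\rho_0$. Set $g(x)=-c_1$ for repelled states and $g(x)=C_1$ otherwise. By (12) and the bounds above,

$$
\log\frac{V(x')}{V(x)}\le Y+Z+\lambda g(x),
$$

where

$$
\begin{aligned}
Y&=(1-\varepsilon)\int\big(h^{\sigma_B(x)}(x+\alpha\xi)-h^{\sigma_B(x)}(x)\big)\,\omega(dB)+\varepsilon F(\alpha\xi),\\
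Z&=\frac{C\,\|x'-x\|_\infty}{\log M}+Q\alpha\sum_{a:\,x_a<D-M}|\xi_a| .
\end{aligned}
$$

Both variables are bounded uniformly in $M$, and $\mathbb E[Z]\le C(\rho+\lambda)/\log M$ with $C$ independent of $M$. Convexity of the exponential, (11) and (13) give $\mathbb E[e^Y]\le1-\varepsilon c_0\rho+Ce^{-M}\rho$. Also, $\mathbb E[e^{Y+Z}]\le\mathbb E[e^Y]+C\,\mathbb E[Z]$. For large $M$ we conclude that

$$
\mathbb E[V(x')]\le V(x)\exp\Big(-\tfrac12\varepsilon c_0\rho+\lambda\big(g(x)+\tfrac12c_1\big)\Big). \tag{14}
$$

*Step 6: conclusion.* Let $C_2=4(C_1+c_1)/(\varepsilon c_0)$, and take $\eta$ so large that $C_2\lambda\le\rho_0$. If $x$ is repelled or $\rho\ge C_2\lambda$, the exponent in (14) is at most $-c(\rho+\lambda)$, and (4) follows.

In the remaining case, $*$ leads, $\rho<C_2\lambda$, and all $x_a>-M-D$. Then $x_*\le L+C$, and $e^{x_a-x_*}\le KC_2\lambda$ for $a\ne *$. So $x$ is within a bounded distance of $Le_*$, and $V(x)\le C$. Now (14) gives $\mathbb E[V(x')]\le V(x)+C\lambda$. Since $(\rho+\lambda)V(x)\le C\lambda$, inequality (4) holds here too. ∎

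### B.3 Proofs for Section 6

We first collect the consequences of Lemma 5.3. Since $\log V$ is Lipschitz, $V(x_0)\le\eta^C$. Iterating (4) gives $\mathbb E[V(x_t)]\le\eta^Ce^{-ct/\eta}+C$. Summing (4) over time then shows that, for $T\ge C\eta\log\eta$,

$$
\mathbb E[V(x_T)]\le C,\qquad \frac1T\sum_{t=T}^{2T-1}\mathbb E[(\rho_t+\lambda)V(x_t)]\le C\lambda . \tag{15}
$$

By (3) and (15), at such times $\mathbb E[d(x_T)]\le C$. In particular, $\mathbb P(d(x_T)\le C_0)\ge1/2$ for a constant $C_0$.

Write $\varphi_t=1-\pi_t(*)$, so that $\Delta^*\varphi_t\le\delta_t\le2R_{\max}\varphi_t$. The conditional mean of $\xi_t(*)$ is $\pi_t(*)\delta_t$. Hence (1) gives the identity

$$
\mathbb E[\delta_t]=(K-1)\lambda+\frac{\mathbb E[\theta_{t+1}(*)-\theta_t(*)]}{\alpha}+\mathbb E[\varphi_t\delta_t]-K\lambda\,\mathbb E[\varphi_t]. \tag{16}
$$

If $\alpha<\alpha_c$, we may take $\gamma=1$ in Lemma 5.3. Lemma 4.3 gives $\varphi\le K\rho e^\ell$ and $\varphi\le\varphi^{\zeta/2}\le(K\lambda)^{\zeta/2}e^{\zeta d}$. Combining these with (3), we get

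$$
\varphi\le C\rho V,\qquad \varphi^2\le C\lambda^{\zeta/2}\rho V . \tag{17}
$$

**Proof of Theorem 6.1.** *The case $\alpha<\alpha_c$.* Average (16) over $t\in[T,2T)$. The second term telescopes to $O(1/T)=o(\lambda)$, because $|x_*-L|\le d(x)$. By (15) and (17), the last two terms contribute $O(\lambda^{1+\zeta/2})$. Hence $\bar\delta_T=(K-1+o(1))\lambda$.

*Upper bound for $\alpha\ge\alpha_c$.* Take any $\gamma\in(0,\alpha_c/\alpha)$, so that $\gamma<1$. If $*$ leads, then $\varphi=\rho\le C\rho V$. Otherwise $\rho\ge e^{-\ell}/K$, and (3) gives

$$
(\rho+\lambda)V\ge\rho^\gamma\lambda^{1-\gamma}V\ge c\lambda^{1-\gamma}.
$$

In both cases $\varphi\le C\lambda^{\gamma-1}(\rho+\lambda)V$. By (15), $\bar\delta_T\le C\eta^{-\gamma}$.

*Lower bound for $\alpha\ge\alpha_c$.* Take any $\gamma>\alpha_c/\alpha$. The interval $[T,2T)$ contains at least $T/(2\eta)$ disjoint windows of length $\lfloor\eta\rfloor$. Each window starts with $d\le C_0$ with probability at least $1/2$. By Lemma 4.4, the expected sum of $\delta_t$ over each window is at least $c\eta^{1-\gamma}/L^5$. Hence $\bar\delta_T\ge c\eta^{-\gamma}/L^5$.

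Letting $\gamma$ tend to $\alpha_c/\alpha$ in the two bounds completes the proof. ∎

**Proof of Theorem 6.2.** Lemma 4.3 gives $\eta\delta_t\le Ce^{2d(x_t)}$. By (3) and (15), $\mathbb E[(\eta\delta_t)^{\zeta/2}]\le C$, and Markov's inequality gives part 1. If $\alpha<\alpha_0/2$, apply the last assertion of Lemma 5.3 with $\gamma=2$. Then $\eta\delta_t\le CV(x_t)$, and (15) gives part 2. ∎

**Proof of Corollary 6.3.** Fix $\gamma>\alpha_c/\alpha$ and a window of length $\lfloor\eta\rfloor$ that starts after time $\eta\log^2\eta$. It starts with $d\le C_0$ with probability at least $1/2$. By Lemma 4.4, the average of $\mathbb E[\pi_t(*)^{-2}]$ over the window is at least $c\eta^{2-\gamma}/L^{15}$. ∎

**Proof of Theorem 6.4.** Let $\eta_t=1/\lambda_t$ and $x_t=\theta_t+K^{-1}(\log\eta_t)\mathbf 1$. Take $V$ from Lemma 5.3, with $\gamma=1$ if $\alpha<\alpha_c$ and any allowed $\gamma$ otherwise. Recall that $V$ does not depend on $\eta$.

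Passing from $\eta_t$ to $\eta_{t+1}$ shifts each coordinate by at most $1/(t+1)=\lambda_t/\mu$. This multiplies $V$ by at most $1+C\lambda_t/\mu$, with $C$ independent of $\mu$. So, if $\mu_0$ is large, (4) yields

$$
\mathbb E[V(x_{t+1})\mid x_t]\le\big(1-\tfrac c2(\rho_t+\lambda_t)\big)V(x_t)+C\lambda_t
$$

for all large $t$. The finitely many earlier steps have bounded increments. By induction on $t$, and then by summation,

$$
\sup_t\mathbb E[V(x_t)]<\infty,\qquad \sup_T\sum_{t=T}^{2T-1}\mathbb E[\rho_tV(x_t)]<\infty . \tag{18}
$$

Let $\alpha<\alpha_c$. Summing (17) over dyadic intervals and using (18) shows that $\sum_t\mathbb E[\varphi_t^2]$ and $\sum_t\lambda_t\mathbb E[\varphi_t]$ are finite. Moreover, $\mathbb E[d(x_T)]\le C$ gives

$$
\mathbb E[\theta_T(*)]=(1-1/K)\log T+O(1).
$$

Summing (16) over $t<T$, with $\lambda_t$ in place of $\lambda$, gives the first claim.

Let $\alpha>\alpha_c$, fix $\gamma>\alpha_c/\alpha$, and put $t=\lfloor T/3\rfloor$. By (18), $d(x_t)\le C_0$ with probability at least $1/2$. All later barrier weights are at most $1/\eta_t$, and $t+\eta_t<T$ for large $T$. Lemma 4.4 then bounds the expected regret from below by $c\,\eta_t^{1-\gamma}/\log^5\eta_t=T^{1-\gamma-o(1)}$. Letting $\gamma\downarrow\alpha_c/\alpha$ gives the second claim. ∎
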